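# Counting Copies in Event Tables: A Short Proof of a Corrected Speedup Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified Sampling from Event Tables (SSET) over-samples the experience that leads up to rare events. The main theorem of Kompella et al. (2023) states that it multiplies the sample complexity of target Q-learning by at most $(1-\eta)^{2m}$. This paper shows that the theorem is false as stated, so it cannot be proved at full strength. We give a short, self-contained proof of a corrected version. The claimed factor holds, under the same condition on history lengths, if the event tables contain $b$ copies of each step of the optimal trajectory, where $b$ is the count of the rarest state-action pair in the default table. With a single copy, the bound is larger by a factor of $b^2$.

## 1 Introduction

Off-policy reinforcement learning commonly trains on transitions drawn from a replay buffer (Lin, 1992). Suppose an agent must make a long sequence of correct choices to reach a goal. The last steps of that sequence are scarce in its buffer, and uniform sampling seldom replays them. SSET (Kompella et al., 2023) addresses this by copying the steps before each designated event into a separate table, which receives a fixed share of the draws.

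The reason this helps is a matter of counting. A rare event with a short history has a small table, so each entry of that table is drawn often. The gain for a state-action pair therefore depends on how many entries it has there. The original theorem asks only that the pair be present, and that is not enough.

This paper makes three contributions. (1) We prove a corrected theorem with one counting inequality and one elementary recursion, using no imported convergence result. (2) We refute the original statement in a deterministic environment with a single event. (3) We show that the factor $b^2$ is necessary, up to logarithms, for the sample budgets being compared. None of this bears on the experiments of Kompella et al.

## 2 Terminology

Consider a finite MDP with state-action pairs $X=\mathcal S\times\mathcal A$, kernel $\mathcal P$, rewards $r(x)\in[0,1]$, discount $\gamma\in(0,1)$ and episode length $T$. Terminal states are absorbing and pay zero. Put $H=1/(1-\gamma)$ and fix an accuracy $\varepsilon\in(0,H]$. Let $\Gamma_s$ be the random set of pairs that an optimal policy $\pi^*$ uses from $s$, until termination or time $T$.

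The *default table* $\mathcal B=\mathcal B^0$ holds all transitions collected by a behavior policy. Whenever one of them triggers event $i\in\{1,\dots,n\}$, the latest transitions, at most $\tau_i$ of them, are copied into the *event table* $\mathcal B^i$. Write $\#_i(x)$ for the number of entries of $\mathcal B^i$ with pair $x$, and put
$$b=\min_{x\in X}\#_0(x).$$
As in the original analysis, we assume $b\ge1$, and the event tables share a sampling probability $\eta\in(0,1)$ equally. Uniform replay and SSET then draw $x$ with respective probabilities
$$p(x)=\frac{\#_0(x)}{|\mathcal B|},\qquad q(x)=(1-\eta)p(x)+\frac{\eta}{n}\sum_{i=1}^n\frac{\#_i(x)}{|\mathcal B^i|}.$$
Empty tables are omitted from the sum. Redistributing their share only increases $q$.

The baseline budget is
$$N^{\mathcal B}=C\,\frac{L_{\mathcal B}}{c_{\mathcal B}^3},\qquad L_{\mathcal B}=\max p,\qquad c_{\mathcal B}=\min p=\frac b{|\mathcal B|},\tag{1}$$
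where $C=\max(832\gamma^2,12)\,H^5\varepsilon^{-2}\log(4H/\varepsilon)$. This is the original constant whenever $\gamma\ge1/8$. The floor of 12 keeps the budget from vanishing as $\gamma\to0$, and the counterexample does not need it.

Kompella et al. require events to be rare, as measured by a threshold $\mu\in(0,1)$ (their Definition 4, recalled in Section A.2). For an integer $m\ge0$, they assume
$$\tau_i\le\frac{(1-\eta)^m}{(m+1)n\mu}\qquad\text{for all } i.\tag{2}$$
Let $\mathcal S^f$ be the set of states whose optimal trajectory lies in the event tables with probability at least $\bar p\in(0,1]$. Their Theorem 1 claims that the sample complexity $N^\nu$ of SSET on this part of the MDP satisfies
$$P\big(N^\nu\le(1-\eta)^{2m}N^{\mathcal B}\big)\ge\bar p\qquad\text{for all }s\in\mathcal S^f.\tag{3}$$

## 3 Related Work

Lee and He (2020) analyzed target Q-learning as value iteration with an inner stochastic gradient loop. Li, Xu and Yu (2022) refined that analysis to obtain (1), which is a sufficient budget and not a lower bound. Weissmann et al. (2026) obtained a bound that depends on the sampling distribution only through its smallest probability. Our Proposition 1 uses their step sizes and their form of the inner recursion. We include its proof to obtain explicit constants, and claim no novelty for it.

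The only earlier argument for (3) that we know of is the original one. It passes through state densities, event sections, an over-sampling lemma and a bias lemma, and then applies (1) to a reduced MDP. We keep two of its ideas: small tables cause over-sampling, and learning should be measured on a reduced MDP. Two of its steps fail. The over-sampling lemma is false (Section 5.2), and a lower bound on sampling probabilities does not control the maximum in the numerator of (1).

To remove sampling bias, we draw a pair first and its successor second. This device appears in Stratified Experience Replay (Daley et al., 2021). Miró López-Feliu and van Hoof (2026) apply it to prioritized replay in the form used here.

## 4 Sample Complexity of Stratified Sampling from Event Tables

For $1\le j\le b$, define the *fast lane* and its starting states by
$$F_j=\Big\{x:\sum_{i=1}^n\#_i(x)\ge j\Big\},\qquad \mathcal S^f_j=\{s:P(\Gamma_s\subset F_j)\ge\bar p\}.$$
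The probability is over the trajectory and the tables, and $j$ may depend on the tables.

In the *reduced MDP* on a set $F\subset X$, any pair outside $F$ ends the episode with reward zero. Let $Q_F$ be its optimal action-value function. Given the tables, let $N^\nu$ be the least number of SSET draws with which target Q-learning, as specified in Section A.1, achieves $\mathbb E\|Q_K-Q_{F_j}\|_\infty\le\varepsilon$. Draws outside the lane count towards $N^\nu$.

**Theorem 1.** *Suppose that each event is triggered by at most a fraction $\mu$ of the transitions in $\mathcal B$, and that (2) holds. Then, for every $s\in\mathcal S^f_j$,*
$$P\Big(\Gamma_s\subset F_j\ \text{ and }\ N^\nu\le(b/j)^2(1-\eta)^{2m}N^{\mathcal B}\Big)\ge\bar p.$$
*The bound on $N^\nu$ holds for every realization of the tables.*

*Proof sketch.* Table $i$ has at most $\tau_i\mu|\mathcal B|$ entries. By (2), each pair in the lane is therefore drawn with probability at least $c=(j/b)(1-\eta)^{-m}c_{\mathcal B}$. At that rate, $C/c^2$ draws suffice. Section A.1 gives the full proof. ∎

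Taking $j=b$ gives the original conclusion (3). Taking $j=1$ covers every state of the original $\mathcal S^f$, at the cost of $b^2$. The two cases coincide when some pair occurs only once in $\mathcal B$.

Besides counting copies, the statement departs from the original in three ways.

- Here $\mu$ bounds an event's frequency in the default table. The original proof uses $\mu$ in this way, although its Definition 4 does not imply such a bound.
- The reduced MDP is defined on pairs, not states. An action that never precedes an event is not over-sampled, even if its state is.
- The learner uses a different step-size offset and a different bias correction, both given in Section A.1.

As in the original, the comparison is with the baseline's budget $N^{\mathcal B}$, not with the fewest draws that uniform replay could need.

## 5 Examples

### 5.1 Proof of Concept: A Combination Lock

Suppose the goal requires $h<T$ correct binary choices, any mistake is terminal, and the behavior policy is uniform. Use one event, at the goal, with $\tau=h$.

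Each success copies the whole optimal path. The number of successes equals the default-table count of the path's last pair, so it is at least $b$. Hence the path lies in $F_b$, and the requirement of $b$ copies holds automatically.

In a large buffer we may take $\mu=2^{1-h}$. For fixed $\eta$, the largest $m$ allowed by (2) then gives $N^\nu\le O(h^44^{-h})\,N^{\mathcal B}$.

### 5.2 Failure of the Original Statement: A Shift Register

The quantity $N^\nu$ in (3) can be read as formula (1) evaluated for SSET, or as the number of draws SSET really needs. Both readings fail, even when attention is restricted to a single state.

**Theorem 2.** *Fix $\gamma,\eta,\bar p\in(0,1)$ and $\varepsilon\in(0,1/2]$. There are a deterministic MDP, a behavior policy, one event, an integer $m$ and a state $s$ that satisfy the original hypotheses, with $\mathcal S^f=\mathcal S$ once enough episodes are stored. With probability tending to one as the number of episodes grows, both of the following exceed $(1-\eta)^{2m}N^{\mathcal B}$:*

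1. *the budget $C\max_Gq/(\min_Gq)^3$, for every $G\subset X$ containing $(s,\pi^*(s))$;*
2. *the number of SSET draws that tabular Q-learning, started at zero, needs to learn $Q^*(s,\pi^*(s))$ to expected error $\varepsilon$, whatever its step sizes and importance weights.*

*Proof sketch.* The state is the agent's last $d$ binary actions, and the goal is $d$ ones. The goal is exponentially rare, yet every state is within $d$ steps of it. So every state enters the event table, and they cannot all be over-sampled. Section A.2 gives the full proof. ∎

The example also locates the error. Lemma 1 of Kompella et al. asserts that SSET multiplies the probability of each state in an event table by at least $(1-\eta)^{-m}$. Summing over all states in this example would give $1\ge(1-\eta)^{-m}$ with $m\ge1$.

## 6 Conclusions and Future Work

Membership in an event table does not guarantee the speedup (3), but membership with enough copies does. The required counts can be read directly from a tabular buffer. Like the original argument, Theorem 1 concerns a reduced MDP, and Remark 1 removes that restriction from the learner when the dynamics are deterministic. We leave the stochastic case open, since it requires controlling overestimation outside the lane.

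## A Appendix

### A.1 Theoretical Analysis

We first bound the cost of learning at a given sampling rate (Proposition 1), and then bound the rate that SSET provides (Lemma 1).

**Assumptions.** The tables are fixed during learning, and draws are independent. To correct bias, we draw $x\sim q$ and take its successor $s'$ from a uniformly chosen default-table entry with pair $x$. SSET and uniform replay then see the same law of $s'$ given $x$. Following the original analysis, we identify this law with $\mathcal P$; for a finite buffer it is the empirical kernel. In a deterministic MDP the correction changes nothing.

Target Q-learning on $F$ starts from $Q_0=0$ and runs $K$ rounds of $I$ draws. Round $k$ starts with $Q=Q_k$. At step $t=0,\dots,I-1$ it draws $(x,s')$ and, if $x\in F$, updates
$$Q(x)\leftarrow(1-\alpha_t)Q(x)+\alpha_t\Big(r(x)+\gamma\max_aQ_k(s',a)\Big).$$
The final table of the round is $Q_{k+1}$. The step sizes are $\alpha_t=2/(2+ct)$, where $c>0$ is a lower bound for $q$ on $F$.

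**Proposition 1.** *If $q\ge c>0$ on $F$, then at most $C/c^2$ draws give $\mathbb E\|Q_K-Q_F\|_\infty\le\varepsilon$.*

*Proof.* We may assume $F\ne\emptyset$, so $c\le1/|F|\le1$. All iterates and targets lie in $[0,H]$. Let $\mathcal T_F$ be the Bellman operator of the reduced MDP. It is a $\gamma$-contraction in the sup norm, with fixed point $Q_F$.

Condition on $Q_k$. Let $\Delta_t=Q-\mathcal T_FQ_k$ after $t$ steps of the round, and put $e_t=\mathbb E\|\Delta_t\|_2^2$. The vector $\Delta_t$ vanishes outside $F$. Drawing $x\in F$ replaces $\Delta_t(x)$ by $(1-\alpha_t)\Delta_t(x)+\alpha_t\xi$, where $\xi$ has conditional mean zero and variance at most $H^2/4$. Since $(1-\alpha_t)^2\le1-\alpha_t$,
$$e_{t+1}\le(1-c\alpha_t)e_t+\alpha_t^2H^2/4.$$
It follows by induction that $e_t\le H^2\alpha_t/c$. Indeed, $e_0\le|F|H^2\le H^2/c$, and
$$e_{t+1}\le\frac{H^2\alpha_t}{c}\Big(1-\frac{3c\alpha_t}4\Big)\le\frac{H^2}{c}\cdot\frac{\alpha_t}{1+c\alpha_t/2}=\frac{H^2\alpha_{t+1}}c.$$

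Take $I=\lceil8H^4/(c\varepsilon)^2\rceil$. Then $e_I\le2H^2/(c^2I)\le(\varepsilon/2H)^2$, so
$$\mathbb E\|Q_{k+1}-Q_F\|_\infty\le\gamma\,\mathbb E\|Q_k-Q_F\|_\infty+\frac\varepsilon{2H}.$$
After $K=\lceil H\log(2H/\varepsilon)\rceil$ rounds, the error is at most $\gamma^KH+\varepsilon/2\le\varepsilon$. Since $\varepsilon\le H$, we have $I\le9H^4/(c\varepsilon)^2$ and $K\le\frac43H\log(4H/\varepsilon)$. Hence $KI\le C/c^2$. ∎

**Lemma 1.** *Under the hypotheses of Theorem 1, $q(x)\ge(j/b)(1-\eta)^{-m}c_{\mathcal B}$ for every $x\in F_j$.*

*Proof.* Event $i$ occurs at most $\mu|\mathcal B|$ times, and each occurrence adds at most $\tau_i$ entries. By (2),
$$n|\mathcal B^i|\le\frac{(1-\eta)^m}{m+1}\,|\mathcal B|.$$
The pair $x$ has at least $j$ entries in the event tables and at least $b\ge j$ in the default table. Therefore
$$q(x)\ge\frac j{|\mathcal B|}\cdot\frac{(1-\eta)^{m+1}+(m+1)\eta}{(1-\eta)^m}\ge\frac j{|\mathcal B|}\,(1-\eta)^{-m},$$
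where the last step is Bernoulli's inequality. Finally, $j/|\mathcal B|=(j/b)c_{\mathcal B}$. ∎

**Proof of Theorem 1.** Proposition 1, Lemma 1 and $c_{\mathcal B}\le L_{\mathcal B}$ give
$$N^\nu\le(b/j)^2(1-\eta)^{2m}\frac C{c_{\mathcal B}^2}\le(b/j)^2(1-\eta)^{2m}N^{\mathcal B}.$$
For $s\in\mathcal S^f_j$, the event $\Gamma_s\subset F_j$ has probability at least $\bar p$ by definition. ∎

The first inequality shows that the same factor is gained when uniform replay is also given the sharper budget of Proposition 1.

**Remark 1 (values in the original MDP).** Let $F=F_j$, and let $V_F$ and $V_K$ be the maxima of $Q_F$ and $Q_K$ over actions. Rewards are nonnegative, so $V_F\le V^*$. Following $\pi^*$ in the reduced MDP loses at most $\gamma^TH$ when $\Gamma_s\subset F$, and at most $H$ otherwise. Averaging over the tables as well, every $s\in\mathcal S^f_j$ satisfies
$$\mathbb E|V_K(s)-V^*(s)|\le\varepsilon+H(1-\bar p+\gamma^T).$$
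The term $\gamma^T$ can be dropped if optimal episodes terminate by time $T$.

In a deterministic MDP, the same bound holds for the ordinary learner $Q'$ that updates every pair it draws. With the same draws and step sizes, induction over the updates gives $Q_k\le Q'_k\le Q^*$.

**Remark 2 (formula (1) on both sides).** Let $c=\min_{F_j}q$, and discard a drawn pair $x\in F_j$ with probability $1-c/q(x)$. Every pair in the lane is then updated at rate exactly $c$, so formula (1), evaluated on the lane, equals $C/c^2$. For this thinned sampler, Theorem 1 therefore also holds with $N^\nu$ defined by that formula.

### A.2 Details of the Shift Register

**Proof of Theorem 2.** Take $d$ large and put $D=2^d$. Let $\mathcal S=\{0,1\}^d$, $\mathcal A=\{0,1\}$ and $T\ge dD$. Action $a$ deletes the first bit of the state, appends $a$, and pays reward $a$. The unique optimal policy always plays 1, and $Q^*(s,1)=H$ for all $s$.

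The initial state and the behavior policy are uniform, so the pair at each step is uniform on $X$. The single event is arrival at $g=1^d$, with $\tau=d+1$ and $\mu=2/D$.

*The event is admissible.* Definition 4 of Kompella et al. admits an event state in either of two cases:

- it is the final state of an optimal episode;
- from some initial or event state, its occupation probability averaged over times $0,\dots,T$ is larger under $\pi^*$ than under the behavior policy by at least $1-\mu$.

The first holds because $T\ge d$. The second holds from every starting state. At times $k\ge d$, the two policies are at $g$ with probabilities $1$ and $1/D$. At times $k<d$, the behavior policy can be at $g$ only if it has played nothing but ones, in which case $\pi^*$ is there too. The averaged difference is thus at least
$$\Big(1-\frac d{T+1}\Big)\Big(1-\frac1D\Big)\ge1-\mu.$$

*The history is short enough.* Let $m$ be the least integer with $(1-\eta)^m\le D^{-3/4}$. Then $m=O(d)$ and $(1-\eta)^m>(1-\eta)D^{-3/4}$, whereas $(m+1)\tau\mu=O(d^2/D)$. So (2) holds for large $d$.

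*Every transition is stored.* Fix $d$ and let the number of independent episodes grow. Any given pair has positive probability of starting an episode and being followed by $d$ ones, which places it in the event table.

By the law of large numbers, $p$ converges to the uniform distribution and $q$ to a deterministic distribution. Choose a state $s$ whose mass under the latter is at most $1/D$. With probability tending to one, the event table contains every transition of the MDP, and
$$\frac1{3D}\le p(x)\le\frac1D\quad\text{for all }x,\qquad q(s,0)+q(s,1)\le\frac2D.\tag{4}$$
In particular, $\mathcal S^f=\mathcal S$ once there are enough episodes. Only two pairs lead to $g$, so (4) also bounds the event's frequency by $\mu$. The example thus satisfies the frequency hypothesis of Theorem 1 as well.

*The conclusion fails.* Under (4), we have $N^{\mathcal B}\le27CD^2$, and this remains true if (1) is restricted to any nonempty set of pairs. Hence
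$$(1-\eta)^{2m}N^{\mathcal B}\le27C\sqrt D.$$
For any $G$ containing $(s,1)$, however,
$$C\frac{\max_Gq}{(\min_Gq)^3}\ge\frac C{q(s,1)^2}\ge\frac{CD^2}4.$$
Moreover, a run of at most $D/4$ draws misses $(s,1)$ with probability at least $1/2$, by the union bound. The estimate of that pair then stays at zero, so its expected error is at least $H/2>\varepsilon$. More than $D/4$ draws are therefore needed.

Since $C$ does not depend on $d$, both $CD^2/4$ and $D/4$ exceed $27C\sqrt D$ for large $d$. ∎

**Remark 3 (the factor $b^2$).** There is a cyclic binary word of length $2D^2$ that contains each word of length $2d+1$ exactly once (de Bruijn, 1946). Cut it so that it begins with 0. Fill the tables from the single episode that plays this word, starting in the state given by its last $d$ bits.

Every pair occurs exactly $D$ times, so $b=D$ and $N^{\mathcal B}=4CD^2$. Every pair is also followed once by $d$ ones, and those ones cannot cross the cut. Hence $F_1=X$.

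The largest $m$ allowed by (2) satisfies $(1-\eta)^m=O(d^2/D)$, while $\min q\le1/(2D)$. Therefore
$$\frac C{(\min q)^2}\ \ge\ N^{\mathcal B}\ =\ \Omega\!\Big(\frac{b^2}{\log^4b}\Big)\,(1-\eta)^{2m}N^{\mathcal B}.$$
So at $j=1$ the exponent of $b$ cannot be lowered, either for the budget of Proposition 1 or for the larger budget given by formula (1).
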